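\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}

\title{Decomposable Submodular Function Minimization:\\ Lower Bounds for Level-1 Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the number of oracle calls that any randomized algorithm needs to minimize a sum of $r\ge2$ submodular functions on $n$ elements, given exact projections onto their base polytopes. In general $\Omega(nr)$ calls are necessary, which is tight up to a factor $\log n$. For integer summands bounded by $n^3$, we show that $r\,(n/\log r)^{1/9-o(1)}$ calls are necessary. Thus polynomially many passes over the summands are unavoidable, even when the values are small and the summands far outnumber the elements.
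\end{abstract}

\section{Introduction}

Many objectives in computer vision and machine learning are sums of submodular terms, each of which is easy to minimize alone. This paper asks how often the individual terms must be consulted in order to minimize their sum.

We first fix the model. Let $|V|=n$ and $f=\sum_{i=1}^rf_i$, where each $f_i:2^V\to\Z$ is submodular and $f_i(\emptyset)=0$. Let $F:=\max_{i,S}|f_i(S)|$. \emph{Decomposable submodular function minimization} (DSFM) asks for a minimizer of $f$. We write
\[B(g):=\{y\in\R^V: y(S)\le g(S)\ \forall S\subseteq V,\ y(V)=g(V)\}\]
for the base polytope. Ene, Nguyen and V\'egh \cite{ENV17} separate the \emph{level-0} oracles for the summands from the \emph{level-1} algorithm that calls them. There are three kinds of calls.
\begin{itemize}
\item A \emph{value call} $(i,S)$ returns $f_i(S)$.
\item A \emph{discrete call} $(i,w)$, with $w\in\R^V$, returns the smallest minimizer of $f_i+w$ and its value.
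\item A \emph{quadratic call} $(i,w)$ returns the point $y\in B(f_i)$ that minimizes $\|y+w\|_2$.
\end{itemize}
Flow-based algorithms obtain their arc capacities from discrete calls. Gradient methods use quadratic calls, one of which simulates a discrete call. For us, a level-1 algorithm is \emph{any} adaptive randomized procedure that makes such calls and outputs a minimizer with probability at least $2/3$. We count its calls in the worst case, and all other computation is free. A \emph{pass} means $r$ calls.

The main theorem of \cite{ENV17} determines the order of the condition numbers that govern the gradient methods. It implies that accelerated coordinate descent solves DSFM with $O(nr\log(nrF))$ calls. Tightness of a condition number does not constrain other algorithms. In particular, one might hope that the number of passes becomes polylogarithmic once $r$ is much larger than $n$. This happens for smooth strongly convex sums when $r$ exceeds the condition number (see \cite{WS16}), and for sparsifying sums of symmetric submodular functions \cite{JLLS23}.

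\subsection{Prior work}

Linear convergence for DSFM was established in \cite{NJJ14,EN15} and sharpened in \cite{ENV17,LM18}. The lower bounds in this line of work concern condition numbers or particular methods. If every summand depends on at most $k$ elements, then, up to logarithmic factors, $\mathrm{poly}(k)$ calls per summand suffice \cite{AKMSV21}, as do $rk$ subgradients in total \cite{DJLPY22}. Jiang \cite{Jia23} minimizes any submodular function from $O(n\log n)$ greedy vertices, in exponential time. The resulting bound of $O(n^2\log n)$ function values was recently attained in polynomial time \cite{EN26}.

For a single submodular function, $\Omega(n)$ subgradients are necessary \cite{CLSW17}. Parallel algorithms need $\widetilde\Omega(n^{1/3})$ rounds of value queries when the values are small \cite{CCK21}, and $\Omega(n/\log n)$ rounds when they are exponentially large \cite{CGJS22}. These bounds do not apply here, since one quadratic call minimizes a single function. For convex sums, Dong et al.\ \cite{DJLPY22} give a lower bound for subgradient oracles, and Woodworth and Srebro \cite{WS16} give lower bounds for proximal oracles. The latter use random rotations in a dimension that grows with $r$, and rotations destroy submodularity. We know of no published bound beyond the trivial $\Omega(r)$ for unrestricted level-1 algorithms.

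\subsection{Our contributions}

We first show that every level-1 algorithm needs $\Omega(nr)$ calls, for every $r\ge2$, and that $O(nr\log n)$ calls suffice (Theorem~\ref{thm:large}). So the product $nr$ in the bound of \cite{ENV17} is the oracle complexity of DSFM, up to a factor $\log n$. These instances have exponentially large values. If only value and discrete calls are allowed, as in the flow-based algorithms, then $\Omega(nr)$ holds already for $F\le n^2$ (Theorem~\ref{thm:discrete}).

Our main technical result treats quadratic calls and small values together. For $F\le n^3$ and every $r\ge2$, we prove that $r\,(n/\log r)^{1/9-o(1)}$ calls are necessary (Theorem~\ref{thm:main}). Taking $r$ to be a large power of $n$ rules out every bound of the form
\[\big(r\,n^{1/9-\delta}+r^{1-\delta}\,\mathrm{poly}(n)\big)\cdot\mathrm{polylog}(nrF),\qquad\delta>0.\]
Taking $n=k$ shows that a polynomial dependence on the support size, as in \cite{AKMSV21,DJLPY22}, cannot be avoided. We do not claim that the exponent $1/9$ is optimal.

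Several ingredients are borrowed. The nested scales of Theorem~\ref{thm:large} follow \cite{CGJS22}, and the perturbed prefixes of Theorem~\ref{thm:discrete} follow \cite{GPRW20}. Spreading a chain over the summands is standard for finite sums \cite{WS16,PTJ26}. Hiding a constraint by concentration goes back to \cite{Nem94,SF11,CCK21}, and our unique paths come from the convexity argument of Behrend and Hesse \cite{Beh46,Hes03}. The new difficulty is to make almost all summands act as decoys when the values are small. Any cost that a decoy places on the optimum is multiplied by $r$, so our decoys must vanish on the optimum without revealing it.

{\bf Paper outline.} Section~\ref{sec:oracles} describes what a level-0 call can reveal. Section~\ref{sec:nr} proves the two $\Omega(nr)$ bounds. Section~\ref{sec:few} handles small values when $r$ is small, and Section~\ref{sec:many} handles all $r$.

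\section{The level-0 oracles}\label{sec:oracles}

By averaging, it suffices to bound the success probability of a deterministic algorithm on a random instance. All submodular functions below vanish on $\emptyset$. Elements not used in a construction are dummies, and unused summands are zero.

We need the following optimality condition \cite{Fuj80,Bac13}. A point $y\in B(g)$ minimizes $\|y+w\|_2$ if and only if $y(S)=g(S)$ for every level set $S=\{v:y(v)+w(v)\le\alpha\}$, $\alpha\in\R$.

\begin{lemma}\label{lem:chain}
Every call to a submodular function $g$ determines a chain of sets with the following property: each submodular $g'\ge g$ that agrees with $g$ on the chain gives the same answer. For a value or discrete call, the chain is a single set.
\end{lemma}
\begin{proof}
For a quadratic call with answer $y$, take the level sets of $y+w$. They include $V$, so $y\in B(g')$, and they remain tight for $g'$. For a value call, take the queried set. For a discrete call, take the returned set $S$. Then $S$ minimizes $g'+w$. Every minimizer of $g'+w$ also minimizes $g+w$, and so contains $S$.
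\end{proof}

{\bf Bumps and probes.} We will use summands of the form $f_i=g_i+\sum_{e:o(e)=i}\beta_e$. The \emph{bump} $\beta_e\ge0$ has \emph{owner} $o(e)$, and vanishes outside a specified family of sets, its \emph{window}. Adding any subfamily of these bumps to $g_i$ will give a submodular function.

A call to $f_i$ can be answered as follows. Let $g$ be $g_i$ plus the bumps of $f_i$ that have been \emph{found} so far, and form the chain of Lemma~\ref{lem:chain}. We call this a \emph{probe} of $i$. It \emph{exposes} the bumps whose windows meet the chain. If it exposes unfound bumps owned by $i$, the probe is \emph{successful}: those bumps become found, and we probe again. Otherwise we return the answer for $g$, which is correct by the lemma. Thus each call has exactly one unsuccessful probe, and each successful probe finds a new bump.

{\bf Thresholds.} Suppose that the owners are uniform among $\rho$ indices, independently of each other and of everything else. The \emph{load} of a bump is the number of distinct indices whose probes have exposed it while it was unfound. Instead of drawing the owners, we may draw independent uniform \emph{thresholds} $\tau_e\in\{1,\dots,\rho\}$. Bump $e$ is then found when its load reaches $\tau_e$, and its owner is the index being probed. The law of the process is unchanged: in both versions, a new index finds a bump of load $j$ with probability $1/(\rho-j)$, independently over the bumps.

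\section{Lower bounds of order $nr$}\label{sec:nr}

\begin{theorem}\label{thm:large}
For $n\ge8$ and $r\ge2$, there is a distribution on instances with $F\le(nr)^{O(n)}$ on which any algorithm making at most $nr/100$ calls succeeds with probability at most $2e^{-n/70}$. Conversely, $O(nr\log n)$ calls suffice for every instance.
\end{theorem}
\begin{proof}
Let $m:=\lfloor n/4\rfloor-1$. Take disjoint four-element sets $U_0,\dots,U_m$, and put $V_t:=U_0\cup\dots\cup U_t$. A hidden set $A$ contains two fixed elements of $U_0$ and two uniformly random elements of each other $U_t$. For $1\le t\le m$, let $q_t$ be the cut function of the complete graph on $V_t$ with the edges inside $U_t$ deleted, and let
\[\beta_t(S):=\one[S\cap V_{t-1}=A\cap V_{t-1}]\cdot|(S\triangle A)\cap U_t|.\]
The window of $\beta_t$ consists of the sets on which the indicator is $1$. Draw independent uniform owners $o(t)\in[r]$, put $M:=rn^2+1$, and define
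\[f_i:=\sum_{t=1}^mM^{m-t}\big(4q_t+\one[o(t)=i]\,\beta_t\big).\]
Add to $f_1$ the fixed modular function $M^m(|(S\triangle A)\cap U_0|-2)$, which we regard as the term of index $0$.

To check submodularity, consider the differences $g(S+u+v)-g(S+u)-g(S+v)+g(S)$. If $uv$ is an edge of the graph of $q_t$, this difference is $-8$ for $4q_t$ and at most $8$ for $\beta_t$. Otherwise it is zero for both.

Every minimizer agrees with $A$ on $V_m$. Indeed, suppose that $S$ first differs from $A$ in $U_t$. The terms of smaller index agree at $S$ and $A$. If $t\ge1$, then $q_t(S)=q_t(A)$, because $S$ contains exactly half of $V_{t-1}$. So the terms of index $t$ are larger at $S$ by at least $M^{m-t}$. The later terms are nonnegative at $S$, and at $A$ they total at most $rn^2\sum_{s>t}M^{m-s}<M^{m-t}$.

Now answer $Q$ calls by probing. After a successful probe, let $t$ be the largest index that it finds. Reveal $A\cap V_t$ and $o(1),\dots,o(t)$, and declare all bumps up to $t$ found. The \emph{pattern} of a run consists of these indices $0=t_0<t_1<\dots<t_s\le m$ and the calls in which they occur. There are at most $\binom ms\binom{Q+s-1}s$ patterns of length $s$.

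Fix a pattern. Together with the data revealed up to index $t_{j-1}$, it determines the summand $i$ and the chain of the $j$-th successful probe. For that success to occur, we need $o(t_j)=i$, and some set of the chain must agree with $A$ on $V_{t_j-1}$. A chain has at most one trace of each size on $V_{t_j-1}$. So the conditional probability is at most $r^{-1}6^{-(t_j-t_{j-1}-1)}$. Similarly, the output is correct with conditional probability at most $6^{-(m-t_s)}$.

Put $x:=3/(2r)\le3/4$. Since $\binom{Q+s-1}sx^s\le(1-x)^{-Q}\le e^{2xQ}$, the success probability is at most
\[6^{-m}\sum_s\binom ms\binom{Q+s-1}s\Big(\frac6r\Big)^s\le e^{3Q/r}\Big(\frac16+\frac1{rx}\Big)^m=e^{3Q/r}\Big(\frac56\Big)^m.\]
For $Q\le nr/100$ this is at most $2e^{-n/70}$.

For the converse, Jiang's algorithm \cite{Jia23} finds a minimizer from $O(n\log n)$ greedy vertices of $B(f)$. Each is the sum of the greedy vertices of the $B(f_i)$ for the same order. All $y\in B(f_i)$ satisfy $f_i(V)-f_i(V-v)\le y(v)\le f_i(\{v\})$, so $O(n)$ value calls bound $\|y\|_\infty$. If $w$ increases steeply enough along an order, then the level sets of $y+w$ are its prefixes. One quadratic call then returns the greedy vertex.
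\end{proof}

\begin{theorem}\label{thm:discrete}
For $n\ge13$ and $r\ge2$, a level-1 algorithm that makes only value and discrete calls needs more than $nr/36$ of them, even if $F\le n^2$.
\end{theorem}
\begin{proof}
Let $V=[n]$ and $g_i(S):=2|\{(u,v):u<v,\ u\notin S,\ v\in S\}|$, and subtract $2\cdot\one[1\in S]$ from $g_1$. For each $t\in[n]$, give the bump $\one[S=[t]]$ an independent uniform owner. The second differences of $g_i$ equal $-2$, and any sum of these bumps is $0/1$-valued. Hence the summands are submodular. Delete the bump of a uniformly random $t^*$. Then $[t^*]$ is the unique minimizer.

Run the algorithm for at most $Q$ calls with no bump deleted. A probe exposes at most one bump, so finding bump $t$ uses $\tau_t-1$ unsuccessful probes. In expectation, at most $n/2$ thresholds are at most $\lfloor r/2\rfloor$. Each other bump costs at least $r/3$ calls. So at most $n/2+3Q/r$ bumps are found in expectation. This run is independent of $t^*$, and it equals the real run unless it finds $t^*$. The success probability is therefore at most $1/2+3Q/(nr)+1/n$, which is below $2/3$ for $Q\le nr/36$.
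\end{proof}

The same instances are solved by $r$ quadratic calls, one greedy vertex per summand. On this family, the two level-0 oracles of \cite{ENV17} differ in power by a factor $\Omega(n)$.

\section{Small values and few summands}\label{sec:few}

{\bf Locks.} Let $X,Y$ be disjoint, let $Z_1\subseteq Z_2\subseteq\cdots$ be a finite chain in $X\cup Y$, and let $\lambda_j\ge0$ be integers. Define
\[P:=\{y\in[0,1]^X\times[-1,0]^Y:\ y(X\cup Y)=0,\ \ y(Z_j)\le\lambda_j\ \forall j\}.\]
The \emph{lock} from $X$ to $Y$ is $\phi(S):=\max_{y\in P}y(S\cap(X\cup Y))$. We use the following case of \cite[Theorem 2.5]{Fuj05}: integer upper bounds on a cross-free family of sets, together with a fixed integer total, define an integral base polyhedron whenever they are feasible. Here the family consists of a chain, the singletons and their complements, and $0\in P$. So $\phi$ is integer-valued and submodular, and $B(\phi)=P$.

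Suppose that $B\subseteq X$ and $A\subseteq Y$ have at least $\Phi>0$ elements each, and that every $Z_j$ either misses $B$ or contains $A$. Then $\Phi(\one_B/|B|-\one_A/|A|)\in P$, and hence
\begin{equation}\label{eq:lock}
\phi(S)\ge\Phi\Big(\frac{|S\cap B|}{|B|}-\frac{|S\cap A|}{|A|}\Big)\qquad\text{for all }S.
\end{equation}

We \emph{relax} a lock by dropping some of the constraints on the $Z_j$. A call to the relaxed lock has a \emph{witness} $y$ in the relaxed polytope. For a quadratic call it is the answer, and for a value call it is the lexicographically first maximizer. If the witness lies in $P$, then the relaxed answer is the true answer. A sum of locks on disjoint sets, plus a modular function, is handled lock by lock. From now on, discrete calls are simulated by quadratic ones.

\begin{theorem}\label{thm:few}
If $r\ge2$ and $n/(r\log n)$ is sufficiently large, then every level-1 algorithm needs $\Omega\big(r\,(n/(r\log n))^{1/3}\big)$ calls, even if $F=O(n)$.
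\end{theorem}
\begin{proof}
Let $\lambda:=\lceil60L\ln n\rceil$ and $k:=20L\lambda$. We use $\lfloor r/2\rfloor$ independent copies of the following instance on disjoint ground sets. This allows $L=\Theta((n/(r\log n))^{1/3})$.

Take disjoint sets $U_0,\dots,U_L$ of size $k$, and put each element of $U_t$ in $A_t$ independently with probability $1/4$. Lock $t$ goes from $U_{t-1}$ to $U_t$ and has the single constraint $y(A_{t-1}\cup A_t)\le\lambda$. One summand holds the even locks. The other holds the odd locks and the term $-|S\cap A_0|+|S\cap U_L|/5$. Scaling by $5$ makes the values integral.

With probability $1-o(1)$, we have $k/5\le|A_t|\le k/2$ throughout. The value of $\bigcup_tA_t$ is then at most $L\lambda+k/10-|A_0|<k/5-|A_0|$. If lock $L$ is relaxed, every set has value at least $k/5-|A_0|$. This follows by applying \eqref{eq:lock} with $\Phi=k/5$ along $A_0,\dots,A_{L-1},U_L$ and telescoping.

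Answer the $j$-th call to a copy with its locks $t>j$ relaxed. The witness $y$ of such a lock depends only on the other copies and on $A_0,\dots,A_{j-1}$. So $y(A_{t-1}\cup A_t)$ has mean zero, and by Hoeffding's inequality it exceeds $\lambda$ with probability at most $e^{-\lambda^2/k}\le n^{-3}$. There are at most $n$ such witnesses, so all answers are true with probability $1-o(1)$.

If the algorithm makes fewer than $\lfloor r/2\rfloor(L-2)$ calls, some copy receives at most $L-3$. Append two value calls that evaluate the output on this copy. They are answered with lock $L$ relaxed. If their answers are true, the output is not a minimizer.
\end{proof}

\section{Small values and many summands}\label{sec:many}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C$ such that the following holds whenever $r\ge2$ and $n\ge C\log r$. Every level-1 algorithm needs at least $r\,(n/\log r)^{1/9-\delta}$ calls, even if $F\le n^3$.
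\end{theorem}

Between consecutive locks we insert a layer of gadgets that takes $\Omega(r)$ calls to cross. The gadgets consist of hyperarcs, all of which vanish on the intended solution. They force many additional elements into that solution. Nested constraints in the locks carry these elements forward without revealing the route through the next layer.

{\bf Parameters.} For a large integer $L$, let
\begin{gather*}
h:=\lceil3\log_2L\rceil,\qquad d:=\lceil\sqrt{\log L}\rceil,\qquad R:=\lceil(640hL^2)^{1/d}\rceil,\qquad \Xi:=\{0,\dots,R-1\}^d,\qquad N:=R^d,\\
\Gamma:=\Z_{4hR}^d\times\Z_{4hdR^2},\qquad G:=|\Gamma|,\qquad D:=400L,\qquad\Lambda:=\lceil\ln(rL^4)\rceil,\\
\lambda:=3LGD\Lambda,\qquad\Phi:=4L^2\lambda,\qquad K:=400L\Phi/N,\qquad\rho:=4\lfloor(r-1)/4\rfloor.
\end{gather*}
Then $N$ divides $G$, both are $L^{2+o(1)}$, and $K\le L^{5+o(1)}\log r$. The construction assumes $\rho\ge hGN$.

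{\bf The gadget.} A gadget has elements $(0,z,0)$ and $(j,z,c)$, for $z\in\Gamma$, $1\le j\le h$ and $c\in\Z_D$. The \emph{block} $[j,z]$ consists of the elements with these first two coordinates. The elements with $j=0$ are the \emph{entries}, and those with $j=h$ are the \emph{exits}.

For $\zeta\in\Xi$, put $\hat\zeta:=(\zeta,\|\zeta\|_2^2)\in\Gamma$. For each $0\le j<h$, $z\in\Gamma$ and $\zeta\in\Xi$, there is a \emph{link} $e=(j,z,\zeta)$ from $[j,z]$ to the \emph{target} block $[j+1,z+2\hat\zeta]$. It has a uniform \emph{shift} $\sigma_e\in\Z_D$ and a uniform owner in $\{2,\dots,\rho+1\}$, all independent. It maps $u=(j,z,c)$ to $e(u):=(j+1,z+2\hat\zeta,c+\sigma_e)$.

The links with the same $j$ and the same midpoint $z+\hat\zeta$ form a \emph{cell}. A cell has $N$ links, with distinct targets. Let
\[H_e:=\bigcup_{\zeta'\ne\zeta}[j+1,z+\hat\zeta+\hat\zeta']\]
be the union of the other targets in the cell of $e$. For each $u\in[j,z]$, every summand $f_i$ with $2\le i\le\rho+1$ receives the term
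\[\one[u\in S,\ H_e\not\subseteq S]\quad\text{if }i\ne o(e),\qquad\qquad\one[u\in S,\ H_e\cup\{e(u)\}\not\subseteq S]\quad\text{if }i=o(e).\]
These terms are cut functions of directed hyperarcs, and hence submodular. Each link thus adds a bump to its owner. Its window consists of the sets that contain $H_e$ but not the whole target of $e$, and does not depend on the shift. Sets in the windows of two links of one cell are incomparable. Therefore \emph{a probe exposes at most one link per cell}.

An \emph{address} is a pair $(z,\zeta)\in\Gamma\times\Xi$. For $s\in\Xi$, put $z_{s,j}:=z+(s,2\langle\zeta,s\rangle)+2j\hat\zeta$. \emph{Track} $s$ is the sequence of elements that starts at $(0,z_{s,0},0)$ and follows the links $(j,z_{s,j},\zeta)$, for $0\le j<h$. The $N$ tracks use distinct blocks and links. A block is \emph{covered} if it has the form $[j,z_{s,0}+\hat\zeta_1+\dots+\hat\zeta_{2j}]$ with some $\zeta_l\ne\zeta$.

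\begin{lemma}\label{lem:tracks}
No track meets a covered block. All hyperarc terms of the gadget vanish on the union of the tracks and the covered blocks.
\end{lemma}
\begin{proof}
Suppose that $z_{s,0}+\hat\zeta_1+\dots+\hat\zeta_{2j}=z_{s',j}$. After subtracting $z$, all coordinates on both sides are nonnegative integers below the moduli. So the equation holds in $\Z^{d+1}$. Applying the linear map $(x,x')\mapsto x'-2\langle\zeta,x\rangle$ gives $\sum_l\|\zeta_l-\zeta\|_2^2=0$, which proves the first statement.

If the tail $u$ of a hyperarc lies in a covered block, so do all its heads. If $u$ lies on a track, each head is either in a covered block or is the next element of that track.
\end{proof}

{\bf The instance.} Take layers $1,\dots,L+1$ of $K$ independent gadgets each. Let
\[p_t:=\frac{(1+1/L)^t}{100L}\in\Big[\frac1{100L},\frac3{100L}\Big].\]
For $j=1,\dots,t$ in turn, each unlabelled gadget of layer $t$ independently receives \emph{label} $j$ with probability $p_t$. A gadget of layer $t$ with label $t$ becomes \emph{active} with probability $1/2$, and then receives a uniform address. All other labelled gadgets are \emph{full}. Let $A_t$ and $B_t$ be the sets of first and last elements of the tracks in the active gadgets of layer $t$.

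For $t\le L$, lock $\phi_t$ goes from the exits $X_t$ of layer $t$ to the entries $Y_t$ of layer $t+1$. Its chain $Z_1\subseteq\dots\subseteq Z_{t+1}\subseteq X_t\cup Y_t$ and its bounds are as follows.
\begin{itemize}
\item For $j\le t$, the set $Z_j$ consists of the elements in full gadgets with label at most $j$. In addition, $Z_t$ contains the covered exit blocks of the active gadgets of layer $t$. The bound is $\lambda_j:=j\lambda$.
\item The set $Z_{t+1}$ adds $B_t$, $A_{t+1}$, and the entries of the full gadgets with label $t+1$. The bound is $\lambda_{t+1}:=3L\lambda$.
\end{itemize}
We call $j$ the \emph{index} of the constraint on $Z_j$. Finally, let
\[f_1(S):=-|S\cap A_1|+\sum_{t=1}^L\phi_t(S)+\frac{\Phi}{KG}\,|S\cap Y_L|.\]
The instance has $n_0:=(L+1)KG(1+hD)\le L^{9+o(1)}\log r$ elements. Each summand has at most $n_0N$ hyperarcs. Scaling by $KG$ therefore gives integer values with $F\le n_0^3$. We work with the unscaled functions.

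\begin{lemma}\label{lem:gap}
Let $f'$ be obtained from $f$ by dropping the constraint of index $L+1$ from $\phi_L$. With probability $1-o(1)$ as $L\to\infty$, we have $\min f<\min f'$.
\end{lemma}
\begin{proof}
The expected number of active gadgets in a layer is at least $1.9\Phi/N\ge L^4$. The expected number of labelled gadgets is at most $K/25$. By Chernoff's bound, we may assume that every layer has at least $\Phi$ tracks and at most $K/10$ labelled gadgets.

Let $U$ consist of the full gadgets, together with the tracks and covered blocks of the active gadgets. All hyperarc terms vanish on $U$ by Lemma~\ref{lem:tracks}, and $U$ meets the ground set of lock $t$ in $Z_{t+1}$. Hence
\[f(U)+|A_1|\le3L^2\lambda+\Phi/10<\Phi.\]

Now take any $S$. For $t\le L$, let $a_t$ and $b_t$ be the fractions of $A_t$ and $B_t$ that lie in $S$. Let $a_{L+1}$ be the fraction of $Y_L$ in $S$. We bound the terms of $f'(S)+|A_1|$ in turn. First, $|A_1\setminus S|\ge\Phi(1-a_1)$. Each track that starts in $S$ and ends outside $S$ contributes a cut hyperarc, so layer $t$ contributes at least $\Phi(a_t-b_t)$. By Lemma~\ref{lem:tracks}, $B_t$ misses $Z_t$. So \eqref{eq:lock} shows that lock $t$ of $f'$ contributes at least $\Phi(b_t-a_{t+1})$. The last modular term equals $\Phi a_{L+1}$, and layer $L+1$ contributes a nonnegative amount. These bounds add up to $\Phi$.
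\end{proof}

{\bf The relaxed run.} Divide the first $L\rho/4$ calls into $L$ \emph{epochs} of $\rho/4$ calls. In epoch $\theta$, answer the calls to $f_1$ after dropping all constraints of index greater than $\theta$. Answer the calls to $f_2,\dots,f_{\rho+1}$ truthfully, by probing. These summands are direct sums over the gadgets, so we probe each gadget separately.

\begin{lemma}\label{lem:main}
For every deterministic algorithm, all answers of the relaxed run are true with probability $1-O(1/L)$.
\end{lemma}

We deduce the theorem first and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/9$. If $r<\sqrt n$, Theorem~\ref{thm:few} gives a stronger bound. Otherwise, let $L:=\lfloor(n/\log r)^{1/9-\delta/2}\rfloor$. For large $C$ we have $n_0\le n$ and $hGN=L^{4+o(1)}\le\rho$.

Suppose that the algorithm makes fewer than $L\rho/4$ calls and outputs $S$. Append the value call $(1,S)$. The relaxed run answers it without the constraint of index $L+1$, and dropping further constraints can only increase a lock. So if all answers are true, then $f(S)\ge f'(S)$. By Lemmas~\ref{lem:gap} and~\ref{lem:main}, the set $S$ is a minimizer with probability $o(1)$. Finally, $L\rho/4\ge r\,(n/\log r)^{1/9-\delta}$ for large $C$.
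\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We use Chernoff's bound in the following form. Let $W$ and $W'$ be sums of variables in $[0,\gamma]$, all mutually independent, with means $\mu$ and $\mu'$. For $0<\eps\le1$, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:chernoff}
W-W'\le(1+\eps)\mu-(1-\eps)\mu'+\gamma\Lambda/\eps.
\end{equation}
This is Markov's inequality for $e^{\eps(W-W')/\gamma}$, combined with $e^x\le1+x+x^2$ for $|x|\le1$.

Replace the owners by thresholds. Let $\cF_j$ record which gadgets have each of the labels $1,\dots,j$, as well as the active gadgets and their addresses in layers $1,\dots,j$. The run through epoch $\theta$ is determined by $\cF_\theta$, the thresholds and the shifts. It uses the shift of a link in a layer $t\ge\theta$ only after that link is found, because $B_t$ enters only a constraint of index $t+1$.

Call a link of layer $t\le L$ \emph{heavy} if its load exceeds $\rho/4$ at the start of epoch $t$. Call a track \emph{safe} if none of its links is heavy and at least one has threshold above $\rho/2$. An epoch raises a load by at most $\rho/4$. So a safe track of layer $t$ still has an unfound link at the end of epoch $t$.

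\begin{claim}\label{cl:safe}
With probability $1-O(1/L)$, every layer $t\le L$ has at most $L\lambda=\Phi/(4L)$ unsafe tracks.
\end{claim}
\begin{proof}
A gadget receives at most $L\rho/4$ unsuccessful probes and at most $hGN\le\rho$ successful ones. Each probe exposes at most one link per cell. So a cell has total load at most $L\rho/2$, and contains at most $2L$ heavy links.

Condition on $\cF_{t-1}$, the thresholds and the shifts. This fixes the heavy links of layer $t$. Its gadgets become active independently, each with probability at most $1/(50L)$, so the expected number of tracks is at most $8\Phi$. For a uniform address, the $j$-th link of track $s$ is uniform among the $GN$ links of that step. The expected number of tracks with a heavy link is therefore at most $8\Phi\cdot2hL/N\le\Phi/(40L)$. Apply \eqref{eq:chernoff} with one variable per gadget, $W'=0$, $\gamma=N$ and $\eps=1$. Except with probability $e^{-\Lambda}$, this number is at most $\Phi/(20L)+N\Lambda\le\Phi/(8L)$.

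Now drop the conditioning. The thresholds are independent of the labels and addresses. So the expected number of tracks whose $h$ thresholds are all at most $\rho/2$ is at most $8\Phi2^{-h}\le8\Phi/L^3$. By Markov's inequality, this number exceeds $\Phi/(8L)$ with probability at most $64/L^2$. A union bound over $t$ proves the claim.
\end{proof}

Fix a position in the sequence of calls, in epoch $\theta$, and a lock $t\ge\theta$. The locks $t<\theta$ are not relaxed. Let $y$ be the witness of lock $t$, with $y:=0$ if the call is not to $f_1$. It satisfies the constraints of index at most $\theta$. We verify the indices $j=\theta+1,\dots,t+1$ by induction. Put $\eps:=1/(3L)$ and
\[\alpha:=y(X_t\setminus Z_{j-1})\ge0,\qquad\alpha':=-y(Y_t\setminus Z_{j-1})\ge0.\]
Since $y(X_t\cup Y_t)=0$, we have $\alpha-\alpha'=-y(Z_{j-1})$. We apply \eqref{eq:chernoff} with $\gamma=GD$, so that $\gamma\Lambda/\eps=\lambda$.

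\smallskip\noindent{\bf Case I: $j\le t$.} Condition on $\cF_{j-1}$, the thresholds and the shifts. This fixes $y$ and $Z_{j-1}$. The elements outside $Z_{j-1}$ are those of the gadgets that are still unlabelled. Let $W$ be the sum of $y$ over the exits of the gadgets of layer $t$ that now receive label $j$. Let $W'$ be the sum of $-y$ over the entries of the gadgets of layer $t+1$ that do so. The latter gadgets are full, so $y(Z_j\setminus Z_{j-1})\le W-W'$.

The means are $p_t\alpha$ and $p_{t+1}\alpha'$, and $(1-\eps)p_{t+1}\ge(1+\eps)p_t$. Hence, except with probability $e^{-\Lambda}$,
\[y(Z_j)\le\big(1-(1+\eps)p_t\big)\,y(Z_{j-1})+\lambda.\]
If $y(Z_{j-1})\le(j-1)\lambda$, this gives $y(Z_j)\le j\lambda$.

\smallskip\noindent{\bf Case II: $j=t+1$.} Condition on $\cF_t$, the thresholds, the shifts outside layer $t$, and the run through epoch $t$, including the shifts of the links found. This fixes $y$, $Z_t$ and the set of safe tracks. The unfound shifts of layer $t$ have not been used, so they are still independent and uniform. Thus the safe tracks end at independent uniform elements of distinct exit blocks. By Lemma~\ref{lem:tracks}, these blocks lie outside $Z_t$. The sum $W$ of $y$ over the ends of the safe tracks therefore has mean at most $\alpha/D$.

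Independently, each unlabelled gadget of layer $t+1$ becomes full with probability $p_{t+1}/2\ge2/D$. The sum $W'$ of $-y$ over the entries of these gadgets has mean at least $2\alpha'/D$. If layer $t$ has $\nu$ unsafe tracks, then $y(Z_{t+1}\setminus Z_t)\le\nu+W-W'$. Since $2(1-\eps)\ge1+\eps$, we obtain, except with probability $e^{-\Lambda}$,
\[y(Z_{t+1})\le\big(1-(1+\eps)/D\big)\,y(Z_t)+\lambda+\nu.\]
If $y(Z_t)\le t\lambda$ and $\nu\le L\lambda$, this gives $y(Z_{t+1})\le3L\lambda$.

\smallskip
The two cases use \eqref{eq:chernoff} at most $rL^3$ times in total, and $rL^3e^{-\Lambda}\le1/L$. Together with Claim~\ref{cl:safe}, this shows that with probability $1-O(1/L)$ every witness satisfies all constraints of its lock. All answers are then true.
\end{proof}

{\bf Conclusions.} For unrestricted values, the oracle complexity of DSFM lies between $\Omega(nr)$ and $O(nr\log n)$. When $F$ and $r$ are polynomial in $n$, the number of passes lies between $n^{1/9-o(1)}$ and the $O(n\log n)$ of \cite{ENV17}. Our results leave the exponent in this regime undetermined.

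\end{document}
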